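# The Price of Trust in a Repeated Non-atomic Routing Game on Parallel Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated routing game of Zhu and Savla, a planner who observes a random state recommends routes on $n$ parallel links to a fraction $\nu$ of the agents. These agents pool their regrets into one rating, which sets the share of them who disobey. Those who disobey switch routes according to a stochastic matrix $P$ with zero diagonal. We call a signal *trusted* if disobedience dies out under it. Obedient signals are trusted, but so are many others. The *price of trust* is the worst ratio, over priors and non-negative, continuous, non-decreasing latencies, of the cost of the best trusted signal to the best cost with binding recommendations. For obedient signals the corresponding ratio is infinite. We show that, for irreducible $P$, the price of trust is finite and is governed by $P$ viewed as a Markov chain. For $\nu=1$ it equals the largest mean return time $R$. For each fixed $\nu\in(0,1)$ it is of order $R+F$, where $F$ is the forget time. For uniform switching it is exactly $n/\nu$. If the latencies are affine, and either $\nu=1$ or the state is deterministic, then a trusted signal comes within a factor $4/(3+\nu/R)$ of the social optimum, and this is tight for uniform switching.

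## I. Introduction

A navigation platform can steer traffic only as long as drivers keep following it. In information design this requirement is expressed by the *obedience* constraints: given her recommendation, no agent expects another route to be faster [2], [3]. Zhu and Savla [1] gave these constraints a dynamic justification, in the spirit of regret matching [4]. In their model, the participating agents compare the recommended route with the alternative specified by a fixed matrix $P$. The differences are pooled over agents and rounds into a single rating, which determines how many agents disobey. Their main theorem states that disobedience vanishes under an obedient signal. A companion experiment [5] estimates $P$ from the choices of human subjects.

A single rating, however, enforces only a single inequality. Consider Pigou's network, with latencies $1$ and $t^d$, under full participation. The socially optimal flow is not obedient. But it sends at least half of the agents along the faster link, so the good reviews cancel the bad ones and disobedience still dies out. We therefore ask how efficient a planner can be if she only has to protect her rating. We call such signals *trusted*, and we compare the best of them with the best that the planner could do if her recommendations were binding. The worst-case ratio is the *price of trust* $\rho(P,\nu)$, where $\nu$ is the participation rate.

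This ratio is analogous to the mediation ratio of [6]. Known worst-case bounds for signaling in non-atomic routing are expressed through the price of anarchy [7], [8], which is unbounded for general latencies. Obedient signals cannot avoid this, because in a deterministic state they induce the Wardrop equilibrium. The classical way to obtain bounded inefficiency on parallel links without tolls is to dictate the routes of a fraction $\alpha$ of the traffic. This gives the ratio $1/\alpha$, and $4/(3+\alpha)$ for affine latencies [9]. We know of no earlier efficiency bound for the signals that the dynamics of [1] sustain.

An agent applies $P$ at most once per round, yet the answer depends on the long-run behavior of the Markov chain $P$. Let $P$ be irreducible, with largest mean return time $R$ and forget time $F$ [10]. Our main results are
$$\rho(P,1)=R,\qquad\qquad \max\Big\{R,\ \frac{(1-\nu)F}{12\nu}\Big\}\le\rho(P,\nu)\le\frac{R+24F}{\nu}\quad(0<\nu<1).$$
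If participation is full or the state is deterministic, then trusted signals match both guarantees of [9] with $\alpha=\nu/R$, without compelling anyone. The forget time, which can be arbitrarily larger than $R$, thus matters only when uncertainty and non-participation are both present.

Section II recalls the game and defines the price of trust. Section III states the results, Section IV evaluates them for several matrices, and Section V concludes. The Appendix relates the results to earlier work and contains all proofs.

We use the following notation. Let $[n]=\{1,\dots,n\}$. For $x\ge0$, let $|x|=\sum_ix_i$. Let $\mathcal P_n(\lambda)=\{x\in\mathbb R^n_{\ge0}:|x|=\lambda\}$ and $\mathcal P_n=\mathcal P_n(1)$. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. Inequalities, minima and positive parts $[\cdot]^+$ of vectors are entrywise.

## II. Model

### A. Non-atomic Routing Game with Partial Signaling

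A unit demand is routed over $n\ge2$ parallel links. A state $\omega$ is drawn from a prior $\mu_0$ with full support on a finite set $\Omega$, and $E$ denotes expectation over $\omega$. Link $i$ has latency function $\ell_{\omega,i}$ in state $\omega$. An *instance* is a choice of $\Omega$, $\mu_0$ and the latency functions.

**Assumption 1.** Each $\ell_{\omega,i}$ is non-negative, continuous and non-decreasing on $[0,1]$.

A fraction $\nu\in(0,1]$ of the agents, the P-agents, receive recommendations from a *signal* $\pi=\{\pi_\omega\in\mathcal P_n(\nu)\}$. The others, the B-agents, do not observe the state. Given P-agent flows $x=\{x_\omega\in\mathcal P_n(\nu)\}$, a *B-response* is a flow $y\in\mathcal P_n(1-\nu)$ supported on the links that minimize $E[\ell_{\omega,i}(x_{\omega,i}+y_i)]$. One is obtained by minimizing, over $y$, the potential
$$E\sum_i\int_0^{x_{\omega,i}+y_i}\ell_{\omega,i}(t)\,dt.\tag{1}$$

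We call such a pair $(x,y)$ an *outcome*. We write $f_\omega=x_\omega+y$ for its total flow and, omitting the argument, $\ell_\omega$ for its vector of latencies. Define
$$L=\min_iE[\ell_{\omega,i}],\qquad C_P=E[x_\omega^\top\ell_\omega],\qquad C=E[f_\omega^\top\ell_\omega]=C_P+(1-\nu)L.$$
The latencies of an outcome depend only on $x$, and do so continuously (Appendix C). We may therefore write $C(x)$ for the social cost.

### B. Repeated Game Setting

The dynamics are those of [1]. A P-agent who is recommended link $i$ and disobeys takes link $j$ with probability $P_{ij}$.

**Assumption 2.** The matrix $P$ is row-stochastic, has zero diagonal, and is irreducible.

Both assumptions are in force throughout. Irreducibility is our addition to the model. We call $P$ *uniform* if $P_{ij}=1/(n-1)$ for all $i\ne j$.

When a fraction $\theta$ of the P-agents disobey, their flow is $x_\omega(\theta)=\pi_\omega-\theta(I-P^\top)\pi_\omega$. In round $k$, the B-agents hold a forecast $\hat\theta(k)$ and choose a B-response $y(k)$ to $x(\hat\theta(k))$. Then $\omega(k)\sim\mu_0$ is drawn independently of the past, and
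$$\begin{aligned}
u(k)&=\pi_{\omega(k)}^\top(I-P)\,\ell_{\omega(k)}\big(x_{\omega(k)}(\theta(k))+y(k)\big),&\theta(k)&=[m(k)]^+/m_{\max},\\
m(k+1)&=\frac{k\,m(k)+u(k)}{k+1},&\hat\theta(k+1)&=\hat\theta(k)+\chi(k)\big(\theta(k)-\hat\theta(k)\big).
\end{aligned}\tag{2}$$
Here $u(k)$ is the pooled regret of the round and $m(k)$ is the rating. The smoothing parameters $\chi(k)$ are fixed numbers in $[\chi_{\min},1]$, with $\chi_{\min}>0$. We take $m_{\max}>0$ with $m_{\max}\ge\nu\max_{\omega,i}\ell_{\omega,i}(1)$, and initial conditions $|m(1)|\le m_{\max}$ and $\hat\theta(1)\in[0,1]$. In the dynamics of [1], $\pi_\omega$ is normalized to unit mass, which only rescales $m$ and $m_{\max}$.

### C. The Price of Trust

The expected pooled regret of an outcome is
$$U(x)=E\big[x_\omega^\top(I-P)\ell_\omega\big].$$
A signal is *trusted* if $U(\pi)\le0$. Proposition 1 below shows that these are exactly the signals under which disobedience dies out. Obedience requires $E[\pi_{\omega,i}(\ell_{\omega,i}-\ell_{\omega,j})]\le0$ for all $i,j$. Summing these inequalities with weights $P_{ij}$ shows that obedient signals are trusted. Let
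$$C^{\rm tr}=\min_{\pi:\,U(\pi)\le0}C(\pi),\qquad C^{\rm cmd}=\min_\pi C(\pi),\qquad C^{\rm opt}=E\Big[\min_{f\in\mathcal P_n}f^\top\ell_\omega(f)\Big].$$
Thus $C^{\rm cmd}$ is the cost of a planner who commands the P-agents. It is at least $C^{\rm opt}$, with equality when $\nu=1$. The *price of trust* $\rho(P,\nu)$ is the least $\rho$ such that $C^{\rm tr}\le\rho\,C^{\rm cmd}$ in every instance.

**Remark 1.** For $\nu<1$ and a random state, $C^{\rm opt}$ is out of reach for reasons unrelated to trust. If two links have constant latencies $(0,1)$ or $(1,0)$ with equal probability, then $C^{\rm opt}=0$ but $C^{\rm cmd}=(1-\nu)/2$.

Let $q$ be the stationary distribution of $P$, and let $Q=\operatorname{diag}(q)$. The signal $\pi_\omega\equiv\nu q$ is always trusted, so $C^{\rm tr}$ is well defined. The mean return time to link $i$ is $1/q_i$, and we set
$$R=\max_i\,1/q_i\ \ge n.$$
Let $H_{ij}$ be the mean hitting time of $j$ from $i$, with $H_{jj}=0$, and let $D_{ij}=\max_kH_{kj}-H_{ij}\ge0$. Conditioning on the first step gives
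$$(I-P)De_j=-(I-P)He_j=e_j/q_j-\mathbf 1.\tag{3}$$
Hence $(I-P)Dq=0$, so there is a constant $F>0$ with
$$Dq=F\mathbf 1.\tag{4}$$
This constant is the *forget time* of Lovász and Winkler [10]: the least mean length within which stopping rules can produce one common distribution from every starting point. Our proofs use (4) as its definition.

## III. Efficiency Analysis and Discussion

We begin with a preliminary fact, obtained from the monotonicity argument in [1, Lemma 1].

**Proposition 1.** Consider the dynamics (2). If $\pi$ is trusted, then almost surely $\theta(k)\to0$ and the time-averaged total latency tends to $C(\pi)$. Otherwise, the event $\theta(k)\to0$ has probability zero.

The next lemma shows that a flow is trusted if, relative to $q$, it favors the faster links.

**Lemma 1.** Let $r,v\in\mathbb R^n$.

(a) If $(r_i-r_j)(v_i-v_j)\le0$ for all $i,j$, then $(Qr)^\top(I-P)v\le0$.

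(b) If $v_i=\psi(r_i)$ for a non-decreasing function $\psi$, and $v$ is not constant, then $(Qr)^\top(I-P)v>0$.

We first treat full participation.

**Theorem 1.** We have $\rho(P,1)=R$. If $\nu=1$ and the latencies are positive, then there is a unique signal satisfying
$$\pi_{\omega,i}\,\ell_{\omega,i}(\pi_{\omega,i})=\lambda_\omega q_i,\qquad i\in[n],\ \omega\in\Omega,\tag{5}$$
for some numbers $\lambda_\omega$. This signal is trusted and costs at most $R\,C^{\rm opt}$.

The signal (5) divides the total delay among the links in proportion to $q$. It does not depend on the prior, and it is found by solving one monotone scalar equation per state.

For restricted latencies we use the parameter of [11]. Let $\beta\in[0,1]$ be such that every latency function $\ell$ of the instance satisfies
$$t'\big(\ell(t)-\ell(t')\big)\le\beta\,t\,\ell(t),\qquad0\le t'\le t\le1.\tag{6}$$
The value $\beta=1$ is always valid. For polynomials of degree at most $d\ge1$ with non-negative coefficients, one can take $\beta_d=d(d+1)^{-1-1/d}$, and the price of anarchy is $1/(1-\beta_d)$.

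**Theorem 2.** Suppose that (6) holds, and that $\nu=1$ or $|\Omega|=1$. Then
$$C^{\rm tr}\le\frac{C^{\rm opt}}{1-\beta(1-\nu/R)}.$$
In particular, the factor is at most $R/\nu$ in general and $4/(3+\nu/R)$ for affine latencies. For uniform $P$ and every $n,\nu,d$, equality holds with $\beta=\beta_d$ in a one-state instance with polynomial latencies of degree at most $d$ and non-negative coefficients.

When $\nu<1$ and the state is random, the planner can no longer work state by state. Protecting the rating may require congesting the one link that is safe for uninformed agents. The next two lemmas bound this effect from above and below.

**Lemma 2.** Let $s\in[0,1]$ and $\eta\in\mathbb R^n_{\ge0}$. There is a vector $\underline x\ge0$ with $|\underline x|\ge\nu-2F(s\nu+|\eta|)$ such that $x\ge\underline x$ for every $x\in\mathcal P_n(\nu)$ satisfying
$$x\ge(1-s)P^\top x-\eta.\tag{7}$$

**Lemma 3.** There are links $a,j,b$ with $b\notin\{a,j\}$, a number $\gamma\in(0,\nu/F]$, and a flow $c\in\mathcal P_n(\nu)$ such that
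$$c_b=0,\qquad c_j\le4\gamma,\qquad(I-P^\top)c=\gamma(e_j+e_a-2e_b).$$

Our main result for the general model is the following.

**Theorem 3.** For every $\nu\in(0,1)$,
$$\max\Big\{R,\ \frac{(1-\nu)F}{12\nu}\Big\}\le\rho(P,\nu)\le\frac{R+24F}{\nu}.$$
Hence $\rho(P,\nu)=\Theta(R+F)$, with constants that depend only on $\nu$. For uniform $P$, $\rho(P,\nu)=n/\nu$.

## IV. Examples

Under full participation, the price of trust takes its least possible value $n$ exactly when $P$ is doubly stochastic. Partial participation separates these matrices. In the table, $\nu\in(0,1)$ is fixed and $n\ge3$.

| A disobeying agent takes | $R=\rho(P,1)$ | $F$ | $\rho(P,\nu)$ |
|---|---|---|---|
| a uniformly chosen other link | $n$ | $1-1/n$ | $n/\nu$ |
| the next link on a cycle | $n$ | $(n-1)/2$ | $\Theta(n)$ |
| a uniformly chosen neighbor on a cycle | $n$ | $\lfloor n^2/4\rfloor-(n^2-1)/6$ | $\Theta(n^2)$ |

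The values of $F$ follow from (4), since the hitting times at cyclic displacement $k\in[n-1]$ are $n-1$, $k$ and $k(n-k)$, respectively.

The gap is unbounded already on four links. For $\delta\in(0,1)$, let $P$ be symmetric with $P_{12}=P_{34}=1-\delta$ and $P_{13}=P_{24}=\delta$. This describes two corridors between which drivers rarely switch. Then $R=4$ and $F\ge q_1D_{11}\ge1/(4\delta)$. The ratio $C^{\rm tr}/C^{\rm cmd}$ is at most $4$ under full participation, and at most $4/\nu$ in a deterministic state. With both uncertainty and non-participation, its supremum is at least $(1-\nu)/(48\nu\delta)$.

## V. Conclusion

On parallel links with irreducible switching, a planner who only has to protect a pooled rating has bounded inefficiency, whereas an obedient planner does not. The worst case equals the largest mean return time of $P$ under full participation. At any fixed partial participation rate, it is comparable to the sum of that time and the forget time.

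Several questions remain. Theorem 3 does not determine the dependence on $\nu$ for general $P$. Our lower bounds for general $P$ use non-convex latencies, so the price for convex latencies may be smaller when $P$ is not uniform. We have also not considered non-parallel networks, or a planner who accepts a persistent level of disobedience.

## Appendix

### A. Connection to Stackelberg Routing

The largest-latency-first strategy of [9], analyzed for general latency classes in [12], fills the slowest links of an optimal flow with commanded traffic. Its guarantee rests on the fact that nothing is lost on those links. The last step in our proof of Theorem 2 combines this idea with the inequality of [11]. The construction is different, because our planner must keep $U\le0$ for a given $P$, and a link on which nothing is lost has to be produced by a fixed-point argument. The agreement with [9] at $\alpha=\nu/R$ concerns worst-case guarantees, and we do not claim it instance by instance.

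### B. Connection to Relaxations of Obedience

The condition $U\le0$ is a $\Phi$-equilibrium condition in the sense of [13], with $\Phi=\{P\}$. Obedience corresponds to all stochastic matrices. The ex-ante constraints studied in [8] correspond to all matrices with identical rows. In a deterministic state, both of these larger families force a signal of the kind considered here to use only fastest links. The relaxation in [14] keeps all the constraints but allows an additive tolerance. Our condition has no tolerance and is invariant under rescaling of the latencies.

### C. Proof of Proposition 1

Let $(x,y)$ and $(x',y')$ be outcomes, with latencies $\ell$ and $\ell'$. The two B-response conditions give $(y-y')^\top E[\ell_\omega-\ell'_\omega]\le0$. Therefore
$$E\big[(x_\omega-x'_\omega)^\top(\ell_\omega-\ell'_\omega)\big]\ge E\sum_i(f_{\omega,i}-f'_{\omega,i})(\ell_{\omega,i}-\ell'_{\omega,i})\ge0,\tag{8}$$
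and each summand is non-negative. If $x=x'$, all summands vanish, so $\ell=\ell'$. Thus the latencies are a function of $x$. This function is continuous because the set of outcomes is compact.

Let $\ell^\theta$ be the latencies associated with $x(\theta)$, and let $g(\theta)=E[\pi_\omega^\top(I-P)\ell^\theta_\omega]$. Then $g$ is continuous and $g(0)=U(\pi)$. Applying (8) to $x(\theta)$ and $x(0)$ gives $g(\theta)\le g(0)$.

By (2), $|\theta(k+1)-\theta(k)|\le2/(k+1)$. The error $e(k)=|\theta(k)-\hat\theta(k)|$ therefore satisfies $e(k+1)\le(1-\chi_{\min})e(k)+2/(k+1)$, and so tends to zero. By uniform continuity, the latencies realized in round $k$ are $\ell^{\hat\theta(k)}_{\omega(k)}+o(1)$. Since $\hat\theta(k)$ and $y(k)$ are fixed before $\omega(k)$ is drawn, the strong law for bounded martingale differences gives, almost surely,
$$m(k+1)=\frac1k\sum_{t\le k}g(\hat\theta(t))+o(1).$$
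Likewise, the time-averaged total latency is $\frac1k\sum_{t\le k}C(x(\hat\theta(t)))+o(1)$.

If $g(0)\le0$, then $\limsup m(k)\le0$. Hence $\theta(k)$ and $\hat\theta(k)$ tend to zero, and the average cost tends to $C(\pi)$. If $g(0)>0$, then $\theta(k)\to0$ would imply $m(k)\to g(0)>0$, a contradiction. ∎

### D. Proof of Lemma 1

Write $v=(\min_iv_i)\mathbf 1+\int\mathbf 1_{S_t}\,dt$, where $S_t=\{i:v_i>t\}$ and $t$ ranges over $(\min_iv_i,\max_iv_i)$. For a non-empty proper subset $S$ of $[n]$,
$$(Qr)^\top(I-P)\mathbf 1_S=\sum_{i\in S,\,j\notin S}r_iq_iP_{ij}-\sum_{i\notin S,\,j\in S}r_iq_iP_{ij}.$$
Without the factors $r_i$, the two sums are equal by stationarity and positive by irreducibility. So the expression is a positive multiple of the difference between a weighted average of $r$ on $S$ and a weighted average of $r$ off $S$. In case (a), every value of $r$ on $S_t$ is at most every value off $S_t$. In case (b), it is strictly larger. Integrating over $t$ proves both claims. ∎

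### E. Proof of Theorem 1

*Upper bound.* Suppose that the latencies are positive, and extend them as constants beyond $1$. Each map $t\mapsto t\ell_{\omega,i}(t)$ is then an increasing bijection of $[0,\infty)$, so exactly one $\lambda_\omega$ in (5) gives $|\pi_\omega|=1$. Since $\pi_{\omega,i}/q_i=\lambda_\omega/\ell_{\omega,i}$, Lemma 1(a) shows that $\pi$ is trusted.

The cost in state $\omega$ is $\lambda_\omega$. An optimal flow $f^*$ for that state has $f_i^*\ge\pi_{\omega,i}$ for some $i$, so its cost is at least $\lambda_\omega q_i\ge\lambda_\omega/R$. Hence $C(\pi)\le R\,C^{\rm opt}$. For non-negative latencies, add $\varepsilon$ to all of them. This leaves $U$ unchanged and gives $C^{\rm tr}\le R(C^{\rm opt}+\varepsilon)$ for every $\varepsilon>0$.

*Lower bound.* For later use, we prove that $\rho(P,\nu)\ge R$ for every $\nu\in(1/R,1]$. Fix a small $\varepsilon>0$. Let $\psi$ be continuous and strictly increasing on $[0,\infty)$, with
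$$0\le\psi\le1+\varepsilon,\qquad\psi(1-\varepsilon)=\varepsilon,\qquad\psi(1)=1.$$
Take one state and $\ell_i(t)=\psi(t/q_i)$. In any outcome the B-agents use only fastest links, so $y^\top(I-P)\ell\le0$ and $U\ge f^\top(I-P)\ell$. By Lemma 1(b), this is positive unless $f=q$. Thus $C^{\rm tr}=1$.

Let $q_j=1/R$. Put $f_i=(1-\varepsilon)q_i$ for $i\ne j$, so that $f_j\le1/R+\varepsilon\le\nu$. Fill link $j$ with P-agents, and let the remaining agents share the other links, which all have latency $\varepsilon$. This is an outcome, so $C^{\rm cmd}\le\varepsilon+(1/R+\varepsilon)(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

### F. Proof of Theorem 2

*Upper bound.* For $\nu=1$ the states can be treated separately, so assume that there is one state. Let $f^*$ be an optimal flow, and fix $\varepsilon>0$. For $(x,y,\kappa)\in\mathcal P_n(\nu)\times\mathcal P_n(1-\nu)\times[1,\bar\kappa]$, let $\ell$ be the latencies at $f=x+y$, and put
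$$\Delta=(f-f^*)^\top\ell,\qquad c_i=\frac{\lambda q_i}{\ell_i+\varepsilon},$$
where $\lambda$ is chosen so that $|c|=\kappa\nu$. Take $\bar\kappa$ so large that $\kappa=\bar\kappa$ forces $c_i>\nu$ for all $i$. Map $(x,y,\kappa)$ to the set of triples $(x',y',\kappa')$ such that

- $x'$ minimizes $\ell^\top x'$ over $\{x'\in\mathcal P_n(\nu):x'\le c\}$;
- $y'$ minimizes $\ell^\top y'$ over $\mathcal P_n(1-\nu)$;
- $\kappa'$ maximizes $\kappa'(\Delta-\varepsilon)$ over $[1,\bar\kappa]$.

A feasible $x'$ is a minimizer exactly when
$$\ell_i<\ell_j\quad\Longrightarrow\quad x'_i=c_i\ \text{ or }\ x'_j=0.\tag{9}$$
This is a closed condition. The correspondence therefore has a closed graph and non-empty convex values, and Kakutani's theorem gives a fixed point. At that point $(x,y)$ is an outcome. By (9), $\ell_i<\ell_j$ implies $x_i/q_i\ge x_j/q_j$, so $x$ is trusted by Lemma 1(a).

If $\Delta>\varepsilon$, then $\kappa=\bar\kappa$, all agents use fastest links, and $\Delta\le0$, a contradiction. Hence $\Delta\le\varepsilon$, with equality if $\kappa>1$.

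Call link $i$ *saturated* if $x_i=c_i$. We claim that some saturated link has $f_i\le f_i^*$. This is clear if all links are saturated. Otherwise $\kappa>1$, and so $\Delta=\varepsilon$. Let $v$ be the least latency of an unsaturated link. Links with latency above $v$ carry no flow, by (9) and the B-response condition. Since
$$0<\Delta=\sum_i(f_i-f^*_i)(\ell_i-v),$$
some link has $\ell_i<v$ and $f_i<f_i^*$. It is saturated, which proves the claim.

Fix such a link $i$. Summing $x_j(\ell_j+\varepsilon)\le\lambda q_j$ over $j$ gives $\lambda\ge C_P$. Also $C_P\ge\nu C$, because $C_P\ge\nu L$ when there is one state. Hence
$$f_i\ell_i\ge\lambda q_i-\varepsilon\ge\nu C/R-\varepsilon.$$
By (6), $f_j^*\ell_j\le f_j^*\ell_j(f_j^*)+\beta f_j\ell_j$ for every $j$, and the last term can be omitted for $j=i$. Therefore
$$C\le\varepsilon+f^{*\top}\ell\le\varepsilon+C^{\rm opt}+\beta\,(C-\nu C/R+\varepsilon).$$
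Rearranging, using $C^{\rm tr}\le C$, and letting $\varepsilon\to0$ proves the bound.

*Tightness.* For $\alpha\in[0,1)$, define the one-state *Pigou instance* by
$$w=\Big(\alpha,\tfrac{1-\alpha}{n-1},\dots,\tfrac{1-\alpha}{n-1}\Big),\qquad\ell_1\equiv1,\qquad\ell_i(t)=(t/w_i)^d\quad(i\ge2).\tag{10}$$
Its optimal flow has $f_i=(d+1)^{-1/d}w_i$ for $i\ge2$, and $C^{\rm opt}=1-\beta_d(1-\alpha)$. As $d\to\infty$, this cost and the optimal flow on link 1 both tend to $\alpha$. If $\alpha<\nu$, then for large $d$ the P-agents can supply all the flow on link 1, while the other links are equally fast. Consequently,
$$C^{\rm cmd}\to\alpha\quad\text{as }d\to\infty,\qquad\text{whenever }\alpha<\nu.\tag{11}$$
An obedient signal induces $f=w$, at cost $1$. The case $\alpha=0$ thus shows that the analogue of $\rho$ for obedient signals is infinite.

Now let $P$ be uniform and $\alpha=\nu/n$. Then $q=\mathbf 1/n$ and $U=\frac n{n-1}(x-\nu q)^\top\ell$. The vector $y^0=w-\nu q$ lies in $\mathcal P_n(1-\nu)$. A trusted outcome therefore satisfies
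$$\sum_{i\ge2}(f_i-w_i)(\ell_i-1)=(f-w)^\top\ell=(x-\nu q)^\top\ell+(y-y^0)^\top\ell\le0.$$
This forces $f=w$. Hence $C^{\rm tr}=1$, which is the claimed equality. ∎

### G. Proof of Lemma 2

Let $z\ge0$ be any vector satisfying (7). By (3) and $D\ge0$,
$$z_j=q_j|z|+q_j\,z^\top(I-P)De_j\ge q_j|z|-q_j(sP^\top z+\eta)^\top De_j.\tag{12}$$
Put $\delta=F(s\nu+|\eta|)$ and $\tilde x=\min\{x,\nu q\}$. For $z=x$, the right side of (12) is at most $\nu q_j$, so it is a lower bound on $\tilde x_j$. Summing over $j$ and using (4) gives $|\tilde x|\ge\nu-\delta$.

Both $x$ and $\nu q$ satisfy (7). Since $P$ is non-negative, so does their minimum $\tilde x$. Apply (12) to $\tilde x$, and use $P^\top\tilde x\le\nu q$, to get
$$x_j\ge\tilde x_j\ge q_j(\nu-\delta)-q_j(s\nu q+\eta)^\top De_j.$$
The right side does not depend on $x$, and by (4) its sum over $j$ is $\nu-2\delta$. Let $\underline x_j$ be its positive part. ∎

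### H. Proof of Lemma 3

We first show that
$$\sum_{j,b}P_{jb}\,q_j(H_{jb}+H_{bj})\le2(n-1).\tag{13}$$
This is a known non-reversible form of Foster's theorem (cf. [15]), and we include a short proof. The return time formula gives $\sum_{j,b}q_jP_{jb}H_{bj}=\sum_j(1-q_j)=n-1$.

For the other half, let $A=I-P$, and let $A^*=Q^{-1}A^\top Q$ be its adjoint in $L^2(q)$. Both annihilate constants and preserve $V=\{v:q^\top v=0\}$, on which $A$ is invertible. By (3), $-AHQ=I-\mathbf 1q^\top$. So $-A^*HQ$ vanishes on constants and equals $A^*A^{-1}$ on $V$. Since $H$ has zero diagonal,
$$\sum_{j,b}q_jP_{jb}H_{jb}=-\operatorname{tr}(A^*HQ)=\operatorname{tr}_V(A^*A^{-1}).$$
An eigenvalue $\lambda$ of $A^*A^{-1}$ satisfies $A^*v=\lambda Av$ for some complex $v\ne0$ with $q^\top v=0$. The number $\langle Av,v\rangle_q$ has real part $\frac12\sum_{i,j}q_iP_{ij}|v_i-v_j|^2>0$, and $\langle A^*v,v\rangle_q$ is its conjugate. Hence $|\lambda|=1$, the trace is at most $n-1$, and (13) follows.

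The weights $P_{jb}$ in (13) sum to $n$ and vanish for $j=b$. So there are $j\ne b$ with $q_j(H_{jb}+H_{bj})\le2$. Let $a$ maximize $H_{ab}$. The triangle inequality for hitting times gives $D_{bk}\le H_{ab}$ for all $k$, so $F\le H_{ab}$ by (4).

Let $G^i_k$ be the expected number of visits to $k$ before hitting $b$, starting from $i$. The standard occupation identities for irreducible chains [16, Ch. 2] state that
$$G^i_b=0,\qquad|G^i|=H_{ib},\qquad(I-P^\top)G^i=e_i-e_b,\qquad G^i_j\le G^j_j=q_j(H_{jb}+H_{bj}).$$
Take $\gamma=\nu/(H_{jb}+H_{ab})$ and $c=\gamma(G^j+G^a)$. ∎

### I. Proof of Theorem 3

Throughout, stars refer to an outcome $(x^*,y^*)$ of cost $C^*=C^{\rm cmd}$.

**1) The upper bound.** If $C^*=0$, then $x^*$ is trusted, because $U\le C_P$. Assume that $C^*>0$, and put
$$N=R+12F,\qquad\Lambda=(R+24F)C^*/\nu>2C^*.$$
We construct a signal that resembles a personalized PageRank vector [17]. Its mass moves according to $P$ and restarts only on links that carry no more flow than in the starred outcome. An additional sink $\eta$ protects links needed by the B-agents.

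The variables are $x_\omega\in\mathcal P_n(\nu)$ and $\zeta_\omega\in\mathcal P_n$ for each state, together with $y\in\mathcal P_n(1-\nu)$, $\xi\in\mathcal P_n$ and $s\in[0,1]$. Put $\eta=\nu[s-1/N]^+\xi$, and evaluate $f_\omega$, $\ell_\omega$ and $C=E[f_\omega^\top\ell_\omega]$ at $(x,y)$. Map these variables to the set of primed variables such that

- $x'_\omega=[(1-s)P^\top x_\omega-\eta]^++\sigma_\omega\zeta_\omega$, where $\sigma_\omega\ge0$ makes the total mass $\nu$;
- $\zeta'_\omega$ is supported on $\{i:f_{\omega,i}\le f^*_{\omega,i}\}$;
- $y'$ is supported on the minimizers of $E[\ell_{\omega,i}]$;
- $\xi'$ is supported on $\{i:y^*_i>0,\ y_i\le y^*_i\}$;
- $s'$ maximizes $s'(C-\Lambda)$ over $[0,1]$.

The supports prescribed for $\zeta'_\omega$ and $\xi'$ are non-empty, because $|f_\omega|=|f^*_\omega|$ and $|y|=|y^*|>0$. The correspondence has convex values and a closed graph, so it has a fixed point. At that point $(x,y)$ is an outcome. We show that it is trusted and that $C\le\Lambda$.

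Let $O_\omega=\{i:x_{\omega,i}>0,\ f_{\omega,i}>f^*_{\omega,i}\}$. Since $\zeta_\omega$ vanishes on $O_\omega$,
$$x_{\omega,i}-(1-s)(P^\top x_\omega)_i=-\eta_i,\qquad i\in O_\omega.\tag{14}$$
Outside $O_\omega$, either $x_{\omega,i}=0$ or $f_{\omega,i}\le f^*_{\omega,i}$. Hence
$$E\sum_{i\notin O_\omega}x_{\omega,i}\ell_{\omega,i}\le C^*.\tag{15}$$
If $\xi_i>0$, then $y_i\le y_i^*$, so $i\notin O_\omega$ implies $f_{\omega,i}\le f^*_{\omega,i}$. Moreover $E[\ell^*_{\omega,i}]=L^*$, because $y_i^*>0$. Hence
$$E\big[\ell_{\omega,i}\mathbf 1\{i\in O_\omega\}\big]\ge[L-L^*]^+\qquad\text{whenever }\xi_i>0.\tag{16}$$

If $s=1$, then every $O_\omega$ is empty by (14). Then (15) and (16) give $C\le C^*+(1-\nu)L^*\le2C^*<\Lambda$, which forces $s=0$. So $s<1$, and therefore $C\le\Lambda$. If $s=0$, then $x_\omega=P^\top x_\omega$ and $U=0$.

It remains to consider $0<s<1$, in which case $C=\Lambda$. We suppose that $U>0$ and derive the contradiction $C<\Lambda$. By definition,
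$$(1-s)U+sC_P=E\big[(x_\omega-(1-s)P^\top x_\omega)^\top\ell_\omega\big].\tag{17}$$
Split the right side according to $O_\omega$, and apply (14)–(16). Since $U>0$,
$$sC_P+|\eta|\,[L-L^*]^+<C^*.\tag{18}$$

*Case $s\ge2/N$.* Here $|\eta|\ge\nu/N$, so (18) gives $C_P<NC^*/2$ and $L<L^*+NC^*/\nu$. Using $(1-\nu)L^*\le C^*$ and $N\ge2$,
$$C<\Big(\frac N2+1+\frac{(1-\nu)N}{\nu}\Big)C^*\le\frac{NC^*}{\nu}\le\Lambda.$$

*Case $s<2/N$.* We first show that $C_P<NC^*$. For $s\ge1/N$, this follows from (18). For $s<1/N$, we have $\eta=0$ and
$$x_\omega=(1-s)P^\top x_\omega+s\nu\zeta_\omega.$$
Then (17) gives $C_P<\nu E[\zeta_\omega^\top\ell_\omega]$. Let $\tau_i$ be the return time of the chain to $i$. Iterating the last display, and using $1-(1-s)^{\tau}\le s\tau$,
$$x_{\omega,i}\ge s\nu\zeta_{\omega,i}\sum_{k\ge0}(1-s)^k(P^k)_{ii}=\frac{s\nu\zeta_{\omega,i}}{1-\mathbb E_i[(1-s)^{\tau_i}]}\ge\frac{\nu\zeta_{\omega,i}}{\mathbb E_i[\tau_i]}\ge\frac{\nu\zeta_{\omega,i}}R.$$
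Since $\zeta_\omega$ vanishes on $O_\omega$, (15) yields $C_P<RC^*\le NC^*$.

Next, every $x_\omega$ satisfies (7) with the same $s$ and $\eta$, and $s\nu+|\eta|\le3\nu/N$. Lemma 2 gives one vector $\underline x\ge0$ that lies below all the $x_\omega$. Therefore
$$C_P\ge\underline x^\top E[\ell_\omega]\ge\nu(1-6F/N)L.$$
Since $N\ge12F$, we have $N^2\le(N-6F)(N+12F)$, and so
$$C=C_P+(1-\nu)L\le\frac{C_P}{\nu(1-6F/N)}<\frac{N^2}{N-6F}\cdot\frac{C^*}{\nu}\le\Lambda.$$
Both cases contradict $C=\Lambda$. Thus $x$ is trusted, and $C^{\rm tr}\le\Lambda$.

**2) The lower bound in terms of $F$.** Take $a,j,b,\gamma,c$ from Lemma 3. Fix $\varepsilon>0$, put $h=(3\nu+\varepsilon)/\gamma$ and $w=c+(1-\nu)e_b$, and let $K$ be large. Let $\Omega=\{0\}\cup[n]$, with $\mu_0(0)=1/2$ and $\mu_0(\omega)=q_\omega/2$ for $\omega\in[n]$. Define
$$\begin{aligned}
\ell_{0,i}(t)&=h\,\mathbf 1\{i=j\}+K[t-w_i]^+/q_i,&&i\in[n],\\
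\ell_{\omega,i}(t)&=D_{i\omega},&&\omega\in[n],\ i\ne b,\\
\ell_{\omega,b}(t)&=D_{b\omega}\min\{1,K[t-w_b]^+\},&&\omega\in[n].
\end{aligned}$$
The states in $[n]$ make every link other than $b$ unattractive to the B-agents, while offering the planner little opportunity to earn good reviews. State $0$ generates bad reviews unless $b$ is congested.

A commanding planner can use the flow $c$ in state $0$. In state $\omega\in[n]$, she can send all P-agents to a link $i$ with $D_{i\omega}=0$. With all B-agents on $b$, that link has zero latency in every state, so this is an outcome. Hence
$$C^{\rm cmd}\le hc_j/2\le6\nu+2\varepsilon.$$

We claim that, for large $K$, no outcome with $L<F/2$ is trusted. By (4), $E[\ell_{\omega,i}]\ge F/2$ for all $i\ne b$. In such an outcome we thus have $y=(1-\nu)e_b$ and $\ell_{0,b}\le2L<F$.

For $\omega\in[n]$, the latency vector is $\ell_\omega=De_\omega-D_{b\omega}[1-Kx_{\omega,b}]^+e_b$. We have $x_\omega^\top(I-P)e_b\le x_{\omega,b}$, and $t[1-Kt]^+\le1/K$ for $t\ge0$. Together with (3), these give
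$$x_\omega^\top(I-P)\ell_\omega\ge-\nu-D_{b\omega}/K.\tag{19}$$

In state $0$, write $x_0=c+Qz$. Then $q^\top z=0$ and $\ell_0=he_j+K[z]^+$. By Lemma 3,
$$c^\top(I-P)\ell_0=\gamma(\ell_{0,j}+\ell_{0,a}-2\ell_{0,b})\ge\gamma h-2\gamma F\ge\nu+\varepsilon.\tag{20}$$
If $z\ne0$ and $q^\top z=0$, then $[z]^+$ is not constant, so $(Qz)^\top(I-P)[z]^+>0$ by Lemma 1(b). This expression is continuous and positively homogeneous of degree two. Hence there are constants $M_1,M_2>0$, independent of $K$ and $z$, such that
$$(Qz)^\top(I-P)\ell_0\ge-M_1\|z\|+KM_2\|z\|^2\ge-\frac{M_1^2}{4KM_2}.\tag{21}$$

Averaging (19)–(21) over the prior gives
$$2U\ge\varepsilon-\frac FK-\frac{M_1^2}{4KM_2},$$
which is positive for large $K$. This proves the claim. Hence $C^{\rm tr}\ge(1-\nu)F/2$, and letting $\varepsilon\to0$ gives $\rho(P,\nu)\ge(1-\nu)F/(12\nu)$.

**3) The lower bound $R$.** The case $\nu>1/R$ was proved in Appendix E. Suppose that $\nu\le1/R$, so that $\nu\le1/n$, and take the instance (10) with $\alpha=\nu/2$.

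Consider an outcome with $L<1$. Link 1 carries only P-agents. If the flows on links $2,\dots,n$ were not all equal, the most loaded of them would also carry only P-agents. Every link would then carry at most $\nu$, and some link strictly less, which is impossible. So links $2,\dots,n$ all have latency $L<1$. This gives $x_1>\nu/2$ and
$$U=(1-L)\Big(x_1-\sum_{i\ge2}x_iP_{i1}\Big)\ge(1-L)(2x_1-\nu)>0.$$
Every trusted outcome therefore has $L\ge1$, and so costs at least $1$. By (11), $\rho(P,\nu)\ge2/\nu\ge R$.

**4) Uniform $P$.** The tight instance of Appendix F and (11) give $\rho(P,\nu)\ge n/\nu$.

For the reverse inequality, we may assume that $x^*$ is not trusted. Let $M_\omega=\max_i\ell^*_{\omega,i}$. Then $E[(x^*_\omega-\nu q)^\top\ell^*_\omega]>0$, and so
$$C^*>\nu E[q^\top\ell^*_\omega]\ge\frac\nu nE[M_\omega].$$
Let $(x,y)$ minimize (1) jointly in both variables. This is an outcome in which the P-agents use only fastest links in each state, so it is trusted. Their latency in state $\omega$ is at most $M_\omega$, since some link has $f_{\omega,i}\le f^*_{\omega,i}$.

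Choose a link $b$ with $y_b\le y_b^*$. In each state, either $b$ carries P-agents or $f_{\omega,b}\le f^*_{\omega,b}$. In both cases $\ell_{\omega,b}\le M_\omega$. Hence $L\le E[M_\omega]$, and
$$C^{\rm tr}\le C_P+(1-\nu)L\le E[M_\omega]<\frac n\nu\,C^*.\qquad∎$$
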